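# The Sample Complexity of Group Testing for Gradient Boosted Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

GT-GBM (Han et al., 2020) accelerates split finding in gradient boosted trees by running binary searches on sums of features. With $s$ relevant features out of $d$, its guarantee requires order $(d/s)^2\log\log(d/s)$ samples at a node. Its authors suggested that the true dependence on $d$ might be linear, and we settle this question. The unmodified algorithm succeeds with order $(d/s)\log\log(d/s)$ samples, under weaker assumptions, and the iterated logarithm cannot be removed. We also compute the limiting success probability of one search, which is a staircase with an explicit threshold. Finally, we determine what any search over pooled features can achieve. For fixed sparsity and signal, and a budget of $q$ tests with $\log\log d\lesssim q\le d/\log d$, the optimal sample size is of order $d/q$.

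## 1 Introduction

Gradient boosted trees are often trained on many features of which only a few matter. Forward selection methods (Xu et al., 2014) keep the model sparse, but they scan every feature at every node. GT-GBM avoids this scan. It halves a random group of features, sums each half into a *pseudo-feature*, and recurses into the half whose sum gives the better split.

The main theorem of Han et al. (2020) concerns sparse additive models with independent features and monotone components. It states that GT-GBM finds the best split feature when $n\gtrsim(d/s)^2\log\log(d/s)$. Their simulation pointed to a linear relation between $n$ and $d$, and they left the gap open.

We first reduce the requirement, for the same algorithm, to
$$n\gtrsim \frac ds\log\log\frac ds .$$
Additivity, monotonicity, densities and independence among the relevant features are not needed. Each relevant feature only has to be correlated with the response.

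We then prove that this order is necessary. Take a group of $k$ features, exactly one of which is relevant, with correlation $\rho$. The search in this group becomes reliable at
$$n=\frac{\pi}{2\rho^2}\,k\log\log k .$$
Below this threshold its first comparisons are asymptotically fair coin flips. A linear sample size therefore does not suffice.

A different search does better than linear. With as many tests as GT-GBM it needs order $d/\log d$ samples, and we show that no procedure with that many tests can use fewer. Table 1 collects the results.

| Method | Samples | Tests per node | Time per test |
|---|---|---|---|
| GT-GBM (Han et al.) | $O(d^2\log\log d)$ | $\Theta(\log d)$ | $O(n\log n)$ |
| GT-GBM (Section 3) | $\Theta(d\log\log d)$ | $\Theta(\log d)$ | $O(n\log n)$ |
| Algorithm 1 (Theorem 4.1) | $O(d/q)$ | $q$ | $O(n)$ |
| Any procedure (Theorem 4.2) | $\Omega(d/q)$ | $q$ | unrestricted |

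*Table 1: Sparsity, signal and confidence are fixed, and $\log\log d\lesssim q\le d/\log d$.*

**Prior Work:** We know of no earlier improvement to the guarantee for GT-GBM. Exhaustive screening by stumps needs a sample size only logarithmic in $d$, but it evaluates all $d$ features (Kazemitabar et al., 2017; Klusowski and Tian, 2021; Banihashem et al., 2023). Zhou et al. (2014) select features by scoring random subsets. Shwartz and Nadler (2015) locate large covariances through inner products with precomputed sums. They use order $d\log d$ samples and note a tradeoff between time and correlation strength, up to logarithmic factors. Their analysis does not cover the CART criterion.

Several of our tools are borrowed. Bounding a covariance by integrating the split gain over thresholds is an idea of Klusowski (2020). The preference of CART for extreme cuts on noise goes back to Breiman et al. (1984) and was quantified by Cattaneo et al. (2022). Algorithm 1 adapts the location estimate of Indyk et al. (2011) to prefix sums. It uses the random signs of Charikar et al. (2002) and discards weak candidates in the spirit of Haupt et al. (2011). Theorem 4.2 is a counterpart, for bounded features, of the Gaussian lower bound of Arias-Castro et al. (2013).

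Section 2 fixes notation, Section 3 analyzes GT-GBM, and Section 4 treats general test budgets. We conclude in Section 5. Complete proofs are in the appendices.

## 2 Problem Setup and GT-GBM

A node holds $n\ge3$ rows, with feature columns $x_1,\dots,x_d\in[0,1]^n$ and responses $Y_1,\dots,Y_n$. Put $y_r=Y_r-\bar Y$. The *gain* of a vector $z\in\mathbb R^n$ is the largest reduction in squared error obtained by splitting on it:
$$\Delta(z)=\max_t\frac{n}{n_t(n-n_t)}\Big(\sum_{r:z_r<t}y_r\Big)^2,\qquad n_t=\#\{r:z_r<t\}.$$
Cuts with an empty side have gain zero. A *best split feature* maximizes $\Delta(x_j)$. For $H\subseteq[d]$, let $z_H=\sum_{j\in H}x_j$.

Let $k=d/s$, adding zero columns if necessary to make it an integer. GT-GBM draws $p$ independent uniformly random groups of size $k$. It repeatedly cuts each group in half and keeps the half $H$ with the larger $\Delta(z_H)$, breaking ties by a fair coin. The surviving features form the candidate set $\mathcal C$.

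We assume the following about a set $S^*$ of $s$ relevant features.

**(N)** The columns $x_j$, $j\notin S^*$, are independent of each other and of the responses and relevant columns taken together. Each of them has i.i.d. entries.

A group *isolates* $i$ if $i$ is its only relevant feature. A procedure *succeeds* if $S^*\subseteq\mathcal C$ and $\mathcal C$ contains every best split feature.

For $y\ne0$, let $\tau>0$ be the smallest number such that $n^{-1}\sum_re^{\theta y_r}\le e^{\theta^2\tau^2/2}$ for all real $\theta$. Then $\|y\|^2\le n\tau^2$. By Hoeffding's lemma, $\tau$ is at most half the range of the responses. We measure the signal in feature $i$ by
$$N_i=\frac{\langle x_i,y\rangle^2}{n\tau^2}\le n .$$
The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3 Theoretical Guarantees for GT-GBM

### 3.1 A Nearly Linear Upper Bound

**Theorem 3.1.** *Assume (N), and condition on the responses and the relevant columns. Let $\delta\in(0,1)$ and $p\ge es\log(2s/\delta)$. If*
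$$\min_{i\in S^*}N_i\ge C\,\frac ds\,\log\frac{2s\log n}{\delta},$$
*then GT-GBM succeeds with probability at least $1-\delta$.*

This is the same number of groups as in the proof of Han et al.

**Corollary 3.2.** *Suppose also that the rows are i.i.d., that $Y$ lies in an interval of length $B$, and that $\gamma=\min_{i\in S^*}|\mathrm{Cov}(X_i,Y)|>0$. Put $R=B^2/\gamma^2$. Then GT-GBM succeeds with probability at least $1-\delta$ whenever*
$$n\ge CR\,\frac ds\Big(\log\log\frac{Rd}{s}+\log\frac{2s}{\delta}\Big).$$

The corollary covers the model of Han et al., in which $Y=\mu+\sum_{i\in S^*}f_i(X_i)+\epsilon$ with independent features and bounded independent noise. Indeed, for an independent copy $X_i'$ of $X_i$,
$$2\,\mathrm{Cov}(X_i,Y)=\mathbb E\big[(X_i-X_i')(f_i(X_i)-f_i(X_i'))\big].$$
This is nonzero when $f_i$ is monotone and $f_i(X_i)$ is not constant.

**Proof Sketch.** The earlier analysis compares a population gap of order $1/k$ with a uniform error of order $n^{-1/2}$. We bound the two empirical gains separately. A half with no relevant feature has gain $O(\tau^2\log\log n)$, whereas a half isolating $i$ has gain at least $c\tau^2N_i/k$. Appendix A gives the proof.

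Because the argument is conditional, it also applies to the data-dependent nodes and residuals of a boosting run. A-GBM, the exhaustive method of Han et al., maximizes the gain minus a penalty for features not yet selected. GT-GBM does the same over $\mathcal C$ and the features already selected. Assume that both break ties between splits in the same fixed order and stop splitting according to node size.

**Corollary 3.3.** *Let a training set of size $n$ satisfy (N), and condition as in Theorem 3.1. Suppose that A-GBM, run on the columns in $S^*$ alone, splits $D\ge1$ nodes. Put $L=\log(2Ds\log n/\delta)$. Assume that at each of these nodes:*

- *the penalty is at least $C\tau^2(L+\log k)$;*
- *if the chosen feature $i$ is new, then $N_i\ge CkL$.*

*If $p\ge esL$, then with probability at least $1-\delta$, GT-GBM and A-GBM on all $d$ features return the same ensemble.*

### 3.2 The Exact Threshold

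Call a model with i.i.d. rows *regular* if it satisfies (N) and the following conditions.

1. All features are i.i.d. with a fixed atomless law on $[0,1]$.
2. The number $s$ and the law of $(X_{S^*},Y)$ do not depend on $d$, and $Y$ is bounded with variance $\sigma^2>0$.
3. That law has a density $\psi$ with respect to the product of the laws of $X_{S^*}$ and $Y$. Under the product, $\psi$ has a finite moment of some order $2+\eta>2$.

For example, take uniform features and $Y=\sum_{i\in S^*}X_i+\epsilon$, with $\epsilon$ uniform on $[-\frac12,\frac12]$. The moment in condition 3 is $\int_{p_Y>0}p_Y^{-\eta}$, where $p_Y$ is the density of $Y$. This is finite for $\eta<1/s$, since $p_Y$ vanishes to order $s$ at the ends of its support. The example satisfies all the assumptions of Han et al.

**Theorem 3.4.** *In a regular model, let $n\to\infty$ and let $k=d/s\to\infty$ through powers of two, with*
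$$\frac{n}{k\log\log k}\to\lambda\in[0,\infty).$$

*(a) Suppose $\rho_i=\mathrm{Corr}(X_i,Y)\ne0$, and put $\lambda_i=\pi/(2\rho_i^2)$. If $\lambda>0$ and $\lambda_i/\lambda\notin\{1,2,4,\dots\}$, then the search in a group isolating $i$ returns $i$ with probability tending to*
$$2^{-J},\qquad J=\max\{0,\lceil\log_2(\lambda_i/\lambda)\rceil\}.$$

*(b) If $\lambda=0$, then $\mathbb P(\mathcal C\cap S^*\ne\emptyset)\to0$ for every fixed $p$. If also $n/\log d\to\infty$ and some $\rho_i\neq0$, then GT-GBM misses every best split feature with probability tending to one.*

For $s=1$, Han et al. use the single group $[d]$, so (a) describes their whole algorithm. For every fixed $s$ and $\delta$, part (b) shows that Corollary 3.2 has the right order in $d$.

**Proof Sketch.** Central cuts on a half of size $h$ containing $i$ gain about $2\rho_i^2\sigma^2n/(\pi h)$. Cuts near the ends gain about $2\sigma^2\log\log n$ on either half. We show that the end-cut gains are jointly close, in total variation, to those of a model with no signal. The search is therefore uniformly random until $h$ is small enough for a central cut to win. Appendix B gives the proof.

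## 4 The Optimal Tradeoff Between Samples and Tests

### 4.1 A Search Without End Cuts

A *test* is the evaluation of one weighted sum of columns. The next search scores such a sum by its inner product with $y$, which avoids both sorting and end cuts.

Fix an integer $m$ with $16s\le m\le d$. Define
$$b_t=2^{(5/4)^t},\qquad k_t=\frac{2d}{m\,b_t},\qquad T=\min\{t:k_t\le\tfrac12\}.$$
The *windows* of level $t$ are the sets $I_{t,u}=[d]\cap[(u-1)k_t,(u+1)k_t)$, indexed by $u\in\mathbb Z$. Every position lies in two windows of each level. A window of level $T$ holds at most one position.

> **Algorithm 1: One pass of centroid search**
>
> 1. Before training, shuffle the columns into a random order $x_{(1)},\dots,x_{(d)}$ and draw independent random signs $\varepsilon_a$. Store the prefix sums of $\varepsilon_ax_{(a)}$ and of $a\varepsilon_ax_{(a)}$.
> 2. At a node, start with the nonempty windows of level 0.
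> 3. For $t=0,\dots,T-1$:
>    - Compute $W(I)=\langle\sum_{a\in I}\varepsilon_ax_{(a)},y\rangle$ for each current window $I$.
>    - Keep the $2s+\lceil m2^{-t}\rceil$ windows with the largest nonzero $|W(I)|$, or all such windows if there are fewer.
>    - For each kept window, compute $c(I)=\langle\sum_{a\in I}a\varepsilon_ax_{(a)},y\rangle/W(I)$. Replace $I$ by $I_{t+1,u}$, where $u$ is the integer nearest to $c(I)/k_{t+1}$. Remove duplicates.
> 4. Add the features in the final windows to $\mathcal C$.

**Theorem 4.1.** *Let the rows be i.i.d., with $R<\infty$ as in Corollary 3.2. In place of (N), assume only that each $X_j$ with $j\notin S^*$ is independent of $Y$. If*
$$n\ge CR\Big(\frac dm\log\frac2\delta+\log\frac{d\log n}{\delta}\Big),$$
*then $\lceil\log_2(4s/\delta)\rceil$ independent passes succeed with probability at least $1-\delta$. Each pass makes $O(m+s\log\log(4d/m))$ tests, at cost $O(n)$ each, and returns $O(m)$ candidates.*

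The proof is in Appendix C. For large $d/s$, taking $m\asymp s\log(d/s)$ matches the number of tests of GT-GBM up to a constant. The leading term of the sample size is then of order $d/(s\log(d/s))$.

### 4.2 A Lower Bound for All Pooled Procedures

A *$q$-test procedure* sees the responses and requests $q$ vectors of the form $\sum_ja_jx_j$. It observes each vector in full. The real weights may depend on everything seen so far and on private randomness. The procedure outputs a set $\mathcal C$ of at most $q$ features.

**Theorem 4.2.** *Let $X$ be uniform on $[0,1]^d$ and $Y=\beta\sum_{i\in S^*}(X_i-\frac12)+\epsilon$, where $\epsilon$ is independent of $X$ and has density $\cos^2(\pi t/2)$ on $[-1,1]$. Put $d'=d-s+1$. For every $q$-test procedure there is a set $S^*$ of size $s$ such that*
$$\mathbb P(S^*\subseteq\mathcal C)\le\frac q{d'}+C\sqrt{\frac{nq\beta^2}{d'}}.$$

Fix $s$, $\beta\ne0$ and $\delta\le\frac12$. In this model, Theorems 4.1 and 4.2 show that the optimal sample size is $\Theta(d/q)$ for all $q$ between a large multiple of $\log\log d$ and $d/\log d$.

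**Proof Sketch.** The tests confine each row to a slice of the cube of codimension $q$. We prove that this moves the conditional means of the coordinates by only $O(q)$ in expected total square, even when the slice is chosen adaptively. A typical feature thus receives information $O(nq\beta^2/d')$. Appendix D gives the proof.

## 5 Conclusions

For fixed sparsity, signal and confidence, GT-GBM has sample complexity $\Theta(d\log\log d)$, and end cuts account for the iterated logarithm. The best procedure with $q$ tests has sample complexity $\Theta(d/q)$ in the range above. We have not treated the jump points of the staircase or budgets below $\log\log d$. The limit in Theorem 3.4 is governed by $\log\log n$, so it need not be accurate at practical sample sizes.

# Appendix

## A Proof of Theorem 3.1 and Its Corollaries

In the three lemmas, $y$ and the relevant columns are fixed.

**Lemma A.1.** *If $z$ has i.i.d. entries, then $\mathbb P(\Delta(z)\ge u\tau^2)\le C(\log n)e^{-u/32}$ for all $u>0$.*

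*Proof.* Sort the rows by $z$, breaking ties at random. The resulting order is uniform. Let $P_a$ be the sum of the first $a$ entries of $y$ in this order. By symmetry under reversal, it suffices to treat cuts with $a\le n/2$. Such a cut has gain at most $2P_a^2/a$.

Since $\sum_ry_r=0$, the sequence $P_a/(n-a)$ is a martingale. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Hence, for an integer $b\le n/2$, the variable $P_b/(n-b)$ is sub-Gaussian with variance proxy $4b\tau^2/n^2$.

If $2P_a^2/a\ge u\tau^2$ for some $a\in(b/2,b]$, then $|P_a|/(n-a)\ge\tau\sqrt{ub}/(2n)$. By Doob's inequality applied to exponentials of the martingale, this has probability at most $2e^{-u/32}$. Finally, $O(\log n)$ such ranges cover $[1,n/2]$. ∎

**Lemma A.2.** *For $z\in\mathbb R^n$ and $t_0\in\mathbb R$, put $K=(n^{-1}\sum_r(z_r-t_0)^4)^{1/4}$. Then $\langle z,y\rangle^2\le16nK^2\Delta(z)$.*

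*Proof.* Since $\sum_r y_r=0$, we have $\langle z,y\rangle=-\int\sum_{z_r<t}y_r\,dt$. The definition of the gain and Markov's inequality give
$$\Big|\sum_{z_r<t}y_r\Big|\le\sqrt{\Delta(z)\min(n_t,n-n_t)}\le\sqrt{n\Delta(z)}\,\min\Big\{1,\frac{K^2}{(t-t_0)^2}\Big\}.$$
The last factor integrates to $4K$. ∎

Taking $t_0=\frac12$ gives $\Delta(x_i)\ge\tau^2N_i/4$. By Lemma A.1, for every $i\in S^*$,
$$\mathbb P\Big(\max_{j\notin S^*}\Delta(x_j)\ge\Delta(x_i)\Big)\le Cd(\log n)e^{-N_i/128}.\tag{1}$$

**Lemma A.3.** *The search in a fixed group of size $k$ that isolates $i$ fails to return $i$ with probability at most $C(\log n)e^{-cN_i/k}$.*

*Proof.* The halves compared along the path to $i$ do not depend on the data. At level $l\le\lceil\log_2k\rceil$, the half $H$ containing $i$ has size $h\le2^{1-l}k$. Write $z_H=x_i+w$ and $\xi_r=(w_r-\mathbb Ew_r)/\sqrt h$.

We have $\xi_r^2\le h$, and Hoeffding's inequality gives $\mathbb P(|\xi_r|\ge t)\le2e^{-2t^2}$. Therefore
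$$\mathbb Ee^{\xi_r^4/h}\le1+h^{-1}\mathbb E\big[\xi_r^4e^{\xi_r^2}\big]\le e^{C/h}.$$
It follows that $n^{-1}\sum_r\xi_r^4\le C+1$, except with probability $e^{-n/h}$. In that case Lemma A.2 applies to $z_H$ with $t_0=\mathbb Ew_1$ and $K\le C\sqrt h$.

The variable $\langle w,y\rangle$ has mean zero because $\sum_ry_r=0$. By Hoeffding's inequality, $|\langle w,y\rangle|\le|\langle x_i,y\rangle|/2$, except with probability $2e^{-N_i/(2h)}$. Outside the two exceptional events, $\Delta(z_H)\ge c\tau^2N_i/h$.

Lemma A.1 applies to the other half. Using $N_i\le n$, we see that level $l$ fails with probability at most $C(\log n)e^{-c2^lN_i/k}$. We may assume $cN_i/k\ge1$, since otherwise the claim is trivial. The sum over $l$ is then at most a constant times its first term. ∎

**Proof of Theorem 3.1.** The isolation step follows Han et al. A random group isolates a given $i\in S^*$ with probability
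$$\frac1s\prod_{a=1}^{s-1}\Big(1-\frac{k-1}{d-a}\Big)\ge\frac1s\Big(1-\frac1s\Big)^{s-1}\ge\frac1{es}.$$
So every relevant feature is isolated by some group, except with probability $se^{-p/(es)}\le\delta/2$. Apply Lemma A.3 to one such group for each $i$. These searches fail with total probability at most $\delta/4$. Since $d=ks$, the right side of (1) is also at most $\delta/4$. Outside these events, $S^*\subseteq\mathcal C$ and all best split features lie in $S^*$. ∎

**Proof of Corollary 3.2.** Write
$$\frac{\langle x_i,y\rangle}{n}=\frac1n\sum_rX_{ri}(Y_r-\mathbb EY)-\bar X_i(\bar Y-\mathbb EY).$$
By Hoeffding's inequality, this is within $\gamma/2$ of $\mathrm{Cov}(X_i,Y)$, except with probability $4e^{-cn/R}$. As $\tau\le B/2$,
$$\mathbb P\Big(\min_{i\in S^*}N_i<n/R\Big)\le4se^{-cn/R}.\tag{2}$$
The assumed sample size makes (2) at most $\delta/4$. Since $R\ge16$, it also implies $n/R\ge C'k\log(2s\log n/\delta)$, where $C'$ is as large as we wish when $C$ is large. Repeat the preceding proof, with each of its last two error terms now at most $\delta/8$. ∎

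**Proof of Corollary 3.3.** The run on $S^*$ is determined by the variables we conditioned on. Thus (N) holds at each of its nodes. Take a union bound over these nodes, using Lemmas A.1 and A.3, inequality (1) and the isolation bound. With probability at least $1-\delta$, the following hold at every node:

- Every irrelevant feature has gain below the penalty.
- If a new feature $i$ is chosen, then $i\in\mathcal C$ and its gain exceeds every irrelevant gain.

An irrelevant feature therefore loses to the chosen feature, whether that feature is old or new. The chosen feature is available to both algorithms. By induction over the nodes, both reproduce the run on $S^*$. ∎

## B Proof of Theorem 3.4

### B.1 Notation and Setup

Assume without loss of generality that $\mathbb EY=0$. Put $\Lambda=\log\log n$ and $\alpha=e^{-\sqrt\Lambda}$. The hypotheses imply $n/(k\Lambda)\to\lambda$. For $\lambda=0$, this is seen by treating $n\le k$ and $n>k$ separately.

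Fix an ordered group $G$. Its *blocks* at level $l$ are the $2^l$ sets of size $h=k2^{-l}$ produced by halving. Levels stay fixed as $n\to\infty$. Implied constants may depend on the level and the model, but not on $G$. Let $\mathbb P_0$ be the law under which $X$ and $Y$ keep their marginals but are independent.

For a block $H$, let $U$ be the row sum over $H$ transformed by its own distribution function. Then $U$ is uniform on $(0,1)$, and almost surely the cuts of $z_H$ are the sets $\{r:U_r<u\}$. Let $\Delta^{\rm mid}_H$ be the best gain over $u\in[\alpha,1-\alpha]$, and let $\Delta^{\rm end}_H$ be the best gain over the other $u$.

### B.2 Central Cuts

**Lemma B.1.** *For a block $H$ at level $l$, the ratio $\Delta_H^{\rm mid}/(2\sigma^2\Lambda)$ converges in probability to:*

1. *zero, under $\mathbb P_0$ or if $H\cap S^*=\emptyset$;*
2. *$2^{l-1}\lambda/\lambda_i$, if $H\cap S^*=\{i\}$ and $\rho_i\ne0$;*
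3. *zero for every $H$, if $\lambda=0$.*

*Proof.* Define
$$M(u)=\mathbb E[Y\mathbf 1\{U<u\}],\qquad Q(u)=\sum_rY_r\mathbf 1\{U_r<u\},\qquad n(u)=\sum_r\mathbf 1\{U_r<u\}.$$
Symmetrize, and apply Doob's $L^2$ inequality with the rows sorted by $U_r$. This gives
$$\mathbb E\sup_{u\le b}(Q(u)-nM(u))^2\le16nb\|Y\|_\infty^2.$$
Summing over $O(\log(1/\alpha))$ dyadic values of $b$ yields
$$\mathbb E\sup_{\alpha\le u\le1/2}\frac{(Q(u)-nM(u))^2}{nu}=O(\sqrt\Lambda).$$
The same bound with $Y$ replaced by 1 shows that $n(u)/(nu)\to1$ in probability, uniformly on this range. Centering the responses changes $Q(u)/\sqrt{nu}$ by $n(u)|\bar Y|/\sqrt{nu}=O_P(1)$. For $u\ge\frac12$, argue in the same way with the rows above the cut. Hence
$$\sqrt{\Delta^{\rm mid}_H}=(1+o_P(1))\sqrt n\,\Gamma+O_P(\Lambda^{1/4}),\qquad\Gamma=\sup_{\alpha\le u\le1-\alpha}\frac{|M(u)|}{\sqrt{u(1-u)}}.\tag{3}$$

In case 1, $M=0$.

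In case 2, let $g(x)=\mathbb E[Y\mid X_i=x]$ and $A_h=h^{-1/2}\sum_{j\in H}g(X_j)$. Exchangeability of the features gives $\sqrt h\,M(u)=\mathbb E[A_h\mathbf 1\{U<u\}]$. The pair formed by $A_h$ and the standardized block sum is asymptotically normal, with covariance $\rho_i\sigma$. Also $\mathbb EA_h^4=O(1)$. Writing $\varphi$ and $\Phi$ for the standard normal density and distribution function, we obtain
$$\sqrt h\,M(u)\to-\rho_i\sigma\,\varphi(\Phi^{-1}(u)).$$
By Hölder's inequality, $\sqrt h\,|M(u)-M(u')|=O(|u-u'|^{3/4})$. Since $M(0)=M(1)=0$, the convergence is uniform on $(0,1)$ even after division by $\sqrt{u(1-u)}$.

Comparing the Gaussian measures of a square and its circumscribed disk gives $(2\Phi(t)-1)^2\le1-e^{-t^2}$. Thus $\varphi(t)^2/[\Phi(t)(1-\Phi(t))]\le2/\pi$, with equality at $t=0$. It follows that $h\Gamma^2\to2\rho_i^2\sigma^2/\pi$, and (3) gives the claim.

In case 3, let $g$ be the regression function of $Y$ on $X_{H\cap S^*}$. By exchangeability, in the definition of $M(u)$ we may replace $Y$ by the average of $g$ over $\lfloor h/s\rfloor$ disjoint tuples in $H$. This average has mean zero and variance $O(1/h)$. Cauchy–Schwarz gives $\Gamma^2=O(1/h)$, so $n\Gamma^2=o(\Lambda)$. ∎

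### B.3 End Cuts

We use the following consequence of the theorem of Darling and Erdős (1956). If $P_a$ are the partial sums of bounded i.i.d. variables with mean zero and variance $\sigma^2>0$, then
$$\frac{\max_{a\le b}P_a^2/a}{2\sigma^2\log\log b}\to1\quad\text{in probability as }b\to\infty.$$

**Lemma B.2.** *Under $\mathbb P_0$, $\Delta_H^{\rm end}/(2\sigma^2\Lambda)\to1$ in probability.*

*Proof.* Given the features, the responses sorted by $U_r$ are i.i.d. Each end contains $(1+o_P(1))\alpha n$ rows. A cut separating $a$ of them has gain $(P_a-a\bar Y)^2/[a(1-a/n)]$, where $P_a$ is summed from that end. Uniformly over these cuts, $a/n=o_P(1)$ and $\sqrt a\,|\bar Y|=o_P(1)$. Apply the displayed limit at both ends, using $\log\log(\alpha n)\sim\Lambda$. ∎

**Lemma B.3.** *Fix $J\ge1$, and let $\mathcal H$ consist of all blocks at levels $1,\dots,J$. The total variation distance between the laws of $(\Delta_H^{\rm end})_{H\in\mathcal H}$ under $\mathbb P$ and $\mathbb P_0$ tends to zero.*

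*Proof.* For one row, let $V$ be the vector of block sums at level $J$. Let $E$ be the event that some block in $\mathcal H$ has $U\notin[\alpha,1-\alpha]$. This event is determined by $V$ and has probability $O(\alpha)$. Define the censored row $O$ to be $(Y,V)$ on $E$ and $(Y,*)$ otherwise. The $n$ censored rows determine all the end gains.

Let $A=G\cap S^*$. If $A$ is empty, the two laws agree. Otherwise, the density $\psi_A$ of $(X_A,Y)$ relative to $\mathbb P_0$ is a conditional expectation of $\psi$, so it has a finite moment of order $2+\eta$.

Choose $b=\lfloor k2^{-J}/s\rfloor$ disjoint tuples $A_1,\dots,A_b$, each the image of $A$ under a permutation that preserves every block of level $J$. Such permutations preserve both $V$ and $\mathbb P_0$. Therefore, for every bounded $F$,
$$\mathbb EF(V,Y)=\mathbb E_0[F(V,Y)L],\qquad L=\frac1b\sum_{a=1}^b\psi_A(X_{A_a},Y).$$
Under $\mathbb P_0$ and given $Y$, the summands are i.i.d. with mean one. The Marcinkiewicz–Zygmund inequality gives $\|L-1\|_{2+\eta}=O(k^{-1/2})$. By Hölder's inequality,
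$$\zeta:=\mathbb E_0[(L-1)^2\mathbf 1_E]=O\big(k^{-1}\alpha^{\eta/(2+\eta)}\big).$$

The likelihood ratio of $O$ is $\mathbb E_0[L\mid O]$. By Jensen's inequality, the event $E$ contributes at most $\zeta$ to the $\chi^2$ divergence. Off $E$ we have
$$\mathbb E_0[L-1\mid O]=-\frac{\mathbb E_0[(L-1)\mathbf 1_E\mid Y]}{\mathbb P_0(E^c)}.$$
By Cauchy–Schwarz, this part contributes at most $\zeta\,\mathbb P_0(E)/\mathbb P_0(E^c)$, which is eventually at most $\zeta$. So the $\chi^2$ divergence for $n$ rows is at most $e^{2n\zeta}-1$. This tends to zero, because
$$n\zeta=O\big(\Lambda e^{-\eta\sqrt\Lambda/(2+\eta)}\big)\to0.\qquad∎$$

In particular, the conclusion of Lemma B.2 also holds under $\mathbb P$.

### B.4 Completing the Proof

*Part (a).* The number $2^{l-1}\lambda/\lambda_i$ is below one for $l\le J$ and above one for $l>J$. We treat three ranges of levels.

For levels $l\le J$, the three lemmas show that every block has $\Delta(z_H)=\Delta_H^{\rm end}$ with probability tending to one, under both laws. By Lemma B.3, the law of the first $J$ decisions is within $o(1)$ of its law under $\mathbb P_0$. Under $\mathbb P_0$, symmetry makes the block reached uniform among the $2^J$ blocks. So the first $J$ decisions are all correct with probability $2^{-J}+o(1)$.

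Fix $l_0>J$. For $J<l\le l_0$, the central gain of the block containing $i$ exceeds $2\sigma^2\Lambda$ by a fixed factor, with probability tending to one. Its sibling has gain $(1+o_P(1))2\sigma^2\Lambda$. All these comparisons therefore favor $i$ with probability tending to one.

For the remaining levels, apply Lemma A.3 to the block of level $l_0$ containing $i$. By the argument for (2), $N_i\ge c_1n$ with probability tending to one, where $c_1>0$ depends only on the model. The failure probability is then at most $C\exp(\Lambda-cc_12^{l_0}n/k)$. For a large enough fixed $l_0$, this tends to zero. This proves (a).

*Part (b).* By case 3 of Lemma B.1, the argument for the first range now applies to every fixed $J$ and every group. At most $s$ blocks of level $J$ meet $S^*$. Hence
$$\limsup\mathbb P(\mathcal C\cap S^*\ne\emptyset)\le ps2^{-J}.$$
Let $J\to\infty$. The last assertion follows from (1) and the bound $N_i\ge c_1n$. ∎

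## C Proof of Theorem 4.1

There are at most $m+2$ nonempty windows at level 0, and $T=O(\log\log(4d/m))$. Summing the list sizes gives $O(m+sT)$ tests. With prefix sums, each test takes $O(1)$ operations per row.

Fix the data. Put $w_j=\langle x_j,y\rangle$, $\tilde w_j=w_j\mathbf 1\{j\notin S^*\}$ and $\nu=(d^{-1}\sum_j\tilde w_j^4)^{1/4}$. Fix $i\in S^*$ with $\theta=|w_i|>0$, and put $\kappa=k_0\nu^2/\theta^2$, where $k_0=d/m$.

**Lemma C.1.** *If $\kappa\le c$, then one pass returns $i$ with probability at least $\frac12$.*

*Proof.* Condition on the position $a_0$ of $i$. Define
$$\tilde W(I)=\sum_{a\in I}\varepsilon_a\tilde w_{(a)},\qquad\tilde D(I)=\sum_{a\in I}(a-a_0)\varepsilon_a\tilde w_{(a)}.$$
We require three events.

*(i) No other relevant feature lies within distance $2k_0$ of $a_0$.* This fails with probability at most $4k_0(s-1)/(d-1)\le4s/m\le\frac14$.

*(ii) For every $t<T$, both windows of level $t$ containing $a_0$ satisfy $|\tilde W|<\theta/2$ and $|\tilde D|<\theta k_{t+1}/4$.* Such a window has at most $2k_t$ other positions, each with $\mathbb E\tilde w_{(a)}^2\le2\nu^2$. Thus $\mathbb E\tilde W^2\le4k_t\nu^2$ and $\mathbb E\tilde D^2\le16k_t^3\nu^2$. Since $k_t/k_{t+1}=b_t^{1/4}$, Chebyshev's inequality bounds the failure probability by $C\kappa\sum_tb_t^{-1/2}\le C\kappa$.

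*(iii) For every $t<T$, at most $m2^{-t}$ windows of level $t$ have $|\tilde W|\ge\theta/2$.* Each window has at most $4k_t$ positions, and each position lies in two windows. Hence
$$\sum_I\mathbb E\tilde W(I)^4\le3\,\mathbb E\sum_I|I|\sum_{a\in I}\tilde w_{(a)}^4\le24k_td\nu^4.$$
The expected number of such windows is therefore at most $Cm\kappa^2/b_t$. By Markov's inequality, (iii) fails with probability at most $C\kappa^2\sum_t2^t/b_t\le C\kappa^2$.

For small $c$, all three events hold with probability at least $\frac12$. Suppose they hold, and suppose a current window $I$ of level $t<T$ contains $a_0$. By (i) and (ii), $|W(I)|>\theta/2$. At most $2s$ windows contain a relevant feature, so (iii) ensures that $I$ is kept. Moreover,
$$|c(I)-a_0|=|\tilde D(I)|/|W(I)|<k_{t+1}/2,$$
so the next window also contains $a_0$. Induction on $t$ gives $i\in\mathcal C$. ∎

Now let the data be random. Given $y$, each $w_j$ with $j\notin S^*$ is centered and sub-Gaussian with variance proxy $\|y\|^2/4$. For $t\ge4$, Jensen's inequality gives
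$$\mathbb E[\nu^t\mid y]\le d^{-1}\sum_j\mathbb E[|\tilde w_j|^t\mid y]\le(C\sqrt t\,\|y\|)^t.$$
Hence $\nu^2\le C\|y\|^2\log(2/\delta)$, except with probability $\delta/4$. By (2), $N_i\ge n/R$ for all $i\in S^*$, except with probability $\delta/4$. On these two events, $\kappa\le CRk_0\log(2/\delta)/n\le c$ for every relevant feature. By Lemma C.1, the passes then miss some relevant feature with probability at most $\delta/4$.

Finally, apply Lemma A.1 conditionally on $y$. Except with probability $\delta/4$, every irrelevant gain is below $\tau^2n/(4R)$. When $N_i\ge n/R$, Lemma A.2 shows that $\Delta(x_i)$ is at least this large. So all best split features lie in $S^*$. ∎

## D Proof of Theorem 4.2

### D.1 Adaptive Slices of the Cube

Let a random vector $\xi$ have density $f$. Let $u_t=\langle a_t,\xi\rangle$ for $t\le q$, where the $a_t$ are orthonormal and $a_t$ is a Borel function of $u_1,\dots,u_{t-1}$. Write $A(u)$ for the matrix with rows $a_t$. Fubini's theorem, applied to one query at a time, shows that $u$ has density
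$$g(u)=\int_{\{x:A(u)x=u\}}f.\tag{4}$$
It also shows that, given $u$, the vector $\xi$ has density $f/g(u)$ on this affine subspace.

We use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if $\xi$ has independent coordinates with densities at most $K$, then its orthogonal projection onto any fixed $q$-dimensional subspace has density at most $(CK)^q$ almost everywhere.

**Lemma D.1.** *Let $\xi$ be uniform on $(-\frac12,\frac12)^d$, and let $u$ be as above with $1\le q<d$. Let $\phi$ be continuous and bounded, with $\mathbb E\phi(\xi_1)=0$ and $\omega=\sup\phi-\inf\phi$. Then*
$$\mathbb E\sum_{j=1}^d\big(\mathbb E[\phi(\xi_j)\mid u]\big)^2\le Cq\,\omega^2.$$

*Proof.* By scaling, assume $\omega=1$, so that $|\phi|\le1$. Fix $u$ with $g(u)>0$, and put $A=A(u)$ and $b_j=\mathbb E[\phi(\xi_j)\mid u]$. On the open cube, define the tilted density
$$f_b(x)=\prod_j\frac{e^{b_j\phi(x_j)}}{\mathbb Ee^{b_j\phi(\xi_j)}}.$$
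By Jensen's inequality and Hoeffding's lemma, the $j$th denominator lies in $[1,e^{b_j^2/8}]$. Each factor is therefore at most $e$.

The cited theorem gives $\int_{\{Ax=u'\}}f_b\le C^q$ for almost every $u'$. Extended by zero, $f_b$ is lower semicontinuous. By Fatou's lemma, the integral is lower semicontinuous in $u'$, so the bound holds for every $u'$.

At $u'=u$, Jensen's inequality on the slice bounds the integral below by $g(u)\exp(\|b\|^2-\|b\|^2/8)$. Thus
$$\tfrac78\|b\|^2\le Cq+\log(1/g(u)).$$
The relative entropy of $g$ with respect to the standard Gaussian is nonnegative, so $\mathbb E\log(1/g(u))\le\frac q2\log(2\pi)+\frac12\mathbb E\|u\|^2$. Consequently,
$$\tfrac78\,\mathbb E\|b\|^2\le Cq+\tfrac12\,\mathbb E\|u\|^2.\tag{5}$$

Apply (5) first to $\phi(x)=x$. In that case $u=A(u)b$, so $\|u\|\le\|b\|\le\sqrt d$, and (5) gives $\mathbb E\|u\|^2\le Cq$. Substituting this bound into (5) for the original $\phi$ proves the lemma. ∎

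### D.2 Completing the Proof

Take $S^*=\{j\}\cup\{d'+1,\dots,d\}$ with $j\in[d']$, and reveal the last $s-1$ columns for free. Subtracting their contributions reduces the problem to one relevant feature among $d'$. We bound the success probability averaged over $j$, so we may condition on these columns and on the private randomness.

We may assume $1\le q<d'$. Center the features, and orthonormalize the successive weight vectors, replacing any redundant vector by a new direction. These changes do not reduce the information available to the procedure.

Let $\mathbb P_j$ be the law when $j$ is relevant. Under $\mathbb P_0$, let the responses have the same density $p_Y$ and be independent of the features. Write the noise density as $v^2$, where $v(t)=\cos(\pi t/2)\mathbf 1\{|t|\le1\}$. Then
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_r\big(1+\phi_{Y_r}(X_{rj})\big),\qquad\phi_t(x)=\frac{v(t-\beta x)^2}{p_Y(t)}-1.$$
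Each $\phi_t$ is continuous with mean zero on $(-\frac12,\frac12)$. Let $\omega(t)$ be its oscillation. By Cauchy–Schwarz,
$$p_Y(t)\,\omega(t)\le2|\beta|\int_{-1/2}^{1/2}|vv'|(t-\beta x)\,dx\le2|\beta|\Big(p_Y(t)\int_{-1/2}^{1/2}v'(t-\beta x)^2dx\Big)^{1/2}.$$
Hence $\mathbb E\,\omega(Y)^2\le4\beta^2\int v'^2=\pi^2\beta^2$.

Let $\mathcal T$ consist of the responses and all test results. Under $\mathbb P_0$, condition on the responses and apply (4) to the whole feature matrix, viewing each test as $n$ orthonormal queries. The resulting slice is a product of one slice for each row. So the rows are conditionally independent given $\mathcal T$, and the likelihood ratio of $\mathcal T$ is
$$L_j=\prod_r(1+b_{rj}),\qquad b_{rj}=\mathbb E_0[\phi_{Y_r}(X_{rj})\mid\mathcal T].$$

Conditional independence has two further consequences. First, for $r\ne r'$,
$$\mathbb E_0[b_{rj}b_{r'j}]=\mathbb E_0[\phi_{Y_r}(X_{rj})\phi_{Y_{r'}}(X_{r'j})]=0.$$
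Second, $b_{rj}$ is unchanged if we also condition on all rows other than $r$. Given those rows and the responses, the procedure makes $q$ adaptive orthonormal queries to row $r$. Put $V_j=\sum_r\mathbb E_0b_{rj}^2$. Applying Lemma D.1 to each row gives
$$\bar V:=\frac1{d'}\sum_jV_j\le\frac{Cnq\beta^2}{d'}.$$

We claim that
$$(1-L_j)_+\le\Big|\sum_rb_{rj}\Big|+4\sum_rb_{rj}^2 .$$
If $\sum_rb_{rj}^2>\frac14$, this holds because $L_j\ge0$. Otherwise every $|b_{rj}|\le\frac12$, and it follows from $\log(1+b)\ge b-b^2$.

Taking expectations, the total variation distance between the laws of $\mathcal T$ under $\mathbb P_j$ and $\mathbb P_0$ is at most $\sqrt{V_j}+4V_j$. Since $|\mathcal C|\le q$,
$$\frac1{d'}\sum_j\mathbb P_j(j\in\mathcal C)\le\frac q{d'}+\sqrt{\bar V}+4\bar V.$$
The left side is at most one, so it is also at most $q/d'+5\sqrt{\bar V}$. Some $j$ has success probability no larger than the average, which proves the theorem. ∎
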